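# Bayesian False-name-proof Auctions: Constant Welfare for Independent Bidders and a Tight Logarithm for Correlated Single-minded Bidders

Claude

*Autonomous unpublished manuscript*

## Abstract

In an online combinatorial auction, one participant can bid under many names. VCG is vulnerable to such attacks, and the classical mechanisms that resist them in dominant strategies lose a factor linear in the number of items $m$. We ask how much welfare can be retained if truthful bidding under a single name only has to be a Bayesian Nash equilibrium. The seller knows the prior but not who is present, values are bounded, and every payment must lie between zero and the reported value. For independent bidders with arbitrary monotone valuations, we show that such a mechanism can always obtain $1/5$ of the optimal expected welfare. For a Poisson number of i.i.d. bidders it can obtain $1/2$. For single-minded bidders whose presence may be arbitrarily correlated, the best possible guarantee is $\Theta(1/\log m)$. Finally, full efficiency can be impossible already with two identical items and a Poisson population. Our positive results establish existence and make no claim about running time.

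## 1 Introduction

An auctioneer on the web sees accounts, and cannot tell which of them belong to the same person. This is enough to break VCG. Suppose that one bidder offers 1 for a pair of items. A second bidder who wants the pair pays 1 if she wins it with a truthful bid. If she opens two accounts and offers 1 for a different item from each, she wins the pair and pays nothing.

Yokoo, Sakurai and Matsubara [22] show that no combinatorial auction is both efficient and false-name-proof in dominant strategies. Iwasaki et al. [14] quantify the damage: under additional assumptions, a deterministic false-name-proof mechanism guarantees at most $2/(m+1)$ of the optimal welfare. Better guarantees come from restricting valuations or behavior. VCG has good complete-information equilibria when valuations are close to submodular [1], and is efficient for bidders who follow a strong form of risk aversion [10]. Selling the items in separate auctions gives a constant fraction of the welfare for independent subadditive bidders [8], and is unaffected by false names [10].

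Gafni, Lavi and Tennenholtz [9] suggest a Bayesian route. An attacker who does not know the other bids takes a risk, so truthful bidding may be an equilibrium even though it is not dominant. For VCG with two identical items, they identify priors for which this happens and priors for which it does not. Pan et al. [19] show that in single-parameter settings the Bayesian requirement admits strictly more mechanisms than the dominant-strategy one.

This leaves open the question that motivates the Bayesian route. When complementarities are unrestricted and the prior is not a favorable one, how much welfare must be given up to deter false names? We allow the seller to choose the mechanism, and obtain the following answers.

- With independent bidders, a constant fraction of the welfare can be retained, for any number of items and any monotone valuations. To our knowledge, such a guarantee was previously available only when complementarities are absent or limited.
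- With correlated single-minded bidders, a logarithmic loss is both sufficient and necessary.
- Some loss is unavoidable even with two identical items. The failure found in [9] cannot always be repaired by replacing VCG with another mechanism.

### 1.1 Overview of Main Results

Our starting point is that splitting a bid is useless in a pay-your-bid package auction (see Day and Milgrom [5]). The difficulty with that auction is coordination. In Figure 1, four small bidders each value a different item at 1, and two large bidders each value the set of all four items at 1.2. No small bidder can defeat the large bids on her own, so it is an equilibrium for the small bidders to bid zero.

| Auction | Small bids | Large bids | Seller's own bids | Welfare |
|---|---|---|---|---|
| Pay-your-bid | 0 | 1.2 | none | 1.2 |
| With ghosts | just above 0.5 | 1.2 | 0.5 per item, 0.6 for the set | 4 |

*Figure 1: Ghost bids remove the need to coordinate.*

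In general, the worst equilibria of this auction lose a factor of order $m$. A greedy allocation rule reduces the loss to order $\sqrt m$ [17], and the standard proof method cannot do better for prior-free pay-your-bid rules [7].

We let the seller draw a fresh population from the prior and enter its members as *ghosts*, who bid a fixed fraction of their values. In the example, each small bidder now only has to outbid her own ghost. The general argument splits the winning bids in two. The real winning bids are revenue. The winning ghost bids are bounded through the utility of the real bidders, because a real bidder can imitate a ghost. This gives the guarantees of $1/5$ and $1/2$ (Section 3).

Imitation fails under correlation, where we use a different auction. It has widely spaced minimum prices, and rewards a bidder for being alone at the highest one. Every attack by a single-minded bidder is then dominated by a single bid that offers at least the minimum price for her bundle. This gives $\Omega(1/\log m)$ of the welfare for every prior (Section 4). A matching impossibility comes from a bidder who fabricates a whole group of competitors (Section 5).

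Neither auction is truthful, and with a fixed tie-breaking rule neither need have an equilibrium. A common reduction (Section 2.2) turns each into a direct mechanism in which truthful bidding under one name is an exact equilibrium.

Several ingredients are borrowed. Samples from the prior serve as reserves in [6] and as competitors in the non-truthful mechanisms of Hartline and Taggart [13], both for single-parameter bidders with verified identities. Comparing real bidders with an independent copy is central to Correa and Cristi [4]. The randomized deviation in Section 3 is that of Syrgkanis and Tardos [21], and shifted price grids appear in Goldberg and Hartline [11]. The reduction combines the revelation principle for false names [19] with endogenous tie-breaking [15] and payoff security [20].

## 2 Model and Preliminaries

There is a set $M$ of $m$ items. A *valuation* is a monotone function $v:2^M\to[0,1]$ with $v(\emptyset)=0$, and utilities are quasi-linear. A valuation is *single-valued* [2] if $v(X)\in\{0,v(M)\}$ for all $X$. It is *single-minded* if, in addition, the bundles of positive value are the supersets of one bundle. In examples we rescale values for readability.

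A direct mechanism receives a finite list of reports, and assigns disjoint bundles and payments to them, possibly at random. Throughout, mechanisms are required to satisfy two conditions:

- They are anonymous, that is, symmetric in the reports.
- Each report pays at least zero and at most its reported value for the bundle it receives.

A bidder may submit any finite list of reports, which we call an *attack*. She receives the union of their bundles and pays the sum of their payments.

### 2.1 A Bayesian Analysis

There are finitely many classes of bidders. The vector $N=(N_c)$ of class sizes is random, with $0<\mathbb E N_c<\infty$. Given $N$, each bidder of class $c$ independently draws her valuation from a distribution $F_c$. Her type is the pair $(c,v)$. Both components are private, and both can be forged.

A bidder of class $c$ believes that the class sizes of her adversaries equal $k$ with probability $(k_c+1)\Pr[N=k+e_c]/\mathbb E N_c$, where $e_c$ is the unit vector. Thus, if $u_c(v)$ is the expected utility of type $(c,v)$, the expected total utility is

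$$\sum_c \mathbb E N_c\int u_c(v)\,dF_c(v). \tag{1}$$

We call a population *independent* if the $N_c$ are independent and take values in $\{0,1\}$. Each class is then one potential bidder, with her own distribution and her own probability of being present. We call it *Poisson* if there is one class and its size is Poisson with mean $\lambda$. The number of a bidder's adversaries is then also Poisson with mean $\lambda$.

In general, $N$ may have any joint distribution. Taking one class per type, this includes every correlated prior over finitely many types with a finite expected number of bidders.

**Definition 2.1.** A mechanism is *Bayesian false-name-proof* if, when the adversaries report truthfully, no type $(c,v)$ obtains a higher expected utility from any attack than from the single report $(c,v)$.

We write $SW$ for the expected welfare under truthful reporting, and $OPT$ for the expected optimal welfare. In our positive results, Definition 2.1 holds for all valuations in the stated domain, including those outside the support of the prior. Our impossibility results use only types and reports in the support.

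### 2.2 A Reduction to Auctions with Ties

A *package bid* is a monotone function $b:2^M\to\mathbb R_+$ with $b(\emptyset)=0$. For a list $E$ of package bids, let $W(E,Y)$ be the largest total bid of an allocation of the items in $Y$. Define

$$W(E)=W(E,M),\qquad p_E(X)=W(E)-W(E,M\setminus X).$$

We use $+$ to concatenate lists. The *pay-your-bid auction* selects an allocation of largest total bid, and charges each bid its offer for the bundle it receives.

**Lemma 2.2.** Let $v$ be a valuation, $S$ a list of package bids, and $\eta\in(0,1)$. There is a single package bid $b\le v$ with the following property. Against every list $E$, the utility from $b$ under any tie-breaking is at least the utility from $S$ under any tie-breaking, minus $\eta$.

*Proof.* Let $s(Y)=W(S,Y)$. We have $W(S+E)=\max_Y\,[s(Y)+W(E,M\setminus Y)]$. Hence, in any optimal allocation, the union $X$ of the bundles won by $S$ maximizes $s-p_E$, and the attacker pays $s(X)$.

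Put $\hat s=\min(s,v)$ and $b=\hat s+\eta(v-\hat s)$. Let $X'$ be a bundle won by $b$, so that $X'$ maximizes $b-p_E$. If $s(X)\ge v(X)$, the attack has non-positive utility and we are done. Otherwise $\hat s(X)=s(X)$. Since $\hat s(X')\le s(X')$,

$$\hat s(X)-p_E(X)\ge \hat s(X')-p_E(X'),\qquad b(X')-p_E(X')\ge b(X)-p_E(X).$$

Adding these inequalities and dividing by $\eta$ gives

$$(v-\hat s)(X')\ge (v-s)(X). \tag{2}$$

The utility from $b$ is $(1-\eta)(v-\hat s)(X')$, and the utility from $S$ is $(v-s)(X)\le 1$. ∎

We next isolate the properties that let an auction be converted into a direct mechanism. Fix a closed set $\mathcal V$ of valuations. An *auction format* consists of:

- a compact set $\mathcal B$ of bids, which are real vectors;
- a nonempty set $A(v)\subseteq\mathcal B$ of *admissible* bids for each $v\in\mathcal V$;
- a random draw $\xi$ made by the seller;
- a measurable, anonymous rule that maps $\xi$ and a list of bids to a nonempty set of *permitted* allocations, each with non-negative payments.

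A bidder's *worst-case utility* is her minimum utility over the permitted allocations, averaged over $\xi$. Her *best-case utility* is defined with the maximum. The format is *regular* if the following hold.

**(R1)** Fix $\xi$ and a convergent sequence of bid lists of the same length. An allocation permitted along the sequence is permitted in the limit, and its payments converge to the payments there.

**(R2)** The set $\{(v,b):b\in A(v)\}$ is closed. For all large $k$, rounding the coordinates of any admissible bid down to multiples of $2^{-k}$ keeps it admissible. A bid in $A(v)$ never pays more than the value under $v$ of its bundle.

**(R3)** For every $v\in\mathcal V$, every finite list $S$ of bids and every $\eta>0$, there is $b\in A(v)$ such that, against every list of other bids, the worst-case utility of $b$ is at least the best-case utility of $S$ minus $\eta$.

**Theorem 2.3.** For every regular format and every population with valuations in $\mathcal V$, there is a Bayesian false-name-proof mechanism on $\mathcal V$ with the following properties.

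1. It independently translates each report $(c,v)$ into a random bid in $A(v)$, draws $\xi$, and implements a permitted allocation with its payments.
2. The expected utility of each truthful type is at least the expected best-case utility of any bid in $\mathcal B$ against the translated reports of her adversaries.

The proof is given in Appendix A.

## 3 Independent Bidders: A Constant Fraction of the Welfare

**Theorem 3.1.** For any number of items and arbitrary valuations:

1. Every independent population has a Bayesian false-name-proof mechanism with $SW\ge OPT/5$.
2. Every Poisson population has a Bayesian false-name-proof mechanism with $SW\ge OPT/2$.

Both parts use the *ghost auction* with a parameter $\alpha\in(0,1)$. Bids are package bids with entries in $[0,1]$, and $A(v)=\{b:b\le v\}$. The seller draws an independent copy of the population, and enters the bid $\alpha g$ for each sampled valuation $g$. Let $G$ be the list of these ghost bids.

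An allocation to the real bids is permitted if it extends to an allocation that maximizes the total of real and ghost bids. Real bids pay their offers, and items won by ghosts remain unsold.

The format is regular. Conditions (R1) and (R2) are immediate, and (R3) is Lemma 2.2 with the ghosts included in $E$. Take the mechanism given by Theorem 2.3, and let $B$ be the list of translated truthful reports. Extend the selected allocation to an optimal one for $B+G$. Let $\beta$ be the total of the real winning bids, which is the revenue, and let $\gamma$ be the total of the winning ghost bids. Then

$$\beta+\gamma=W(B+G)\ge W(G),\qquad \mathbb E\,W(G)=\alpha\cdot OPT. \tag{3}$$

Welfare is revenue plus utility, so it remains to relate the bidders' utility to $\gamma$.

### 3.1 Poisson populations

*Proof of Theorem 3.1(2).* Take $\alpha=1/2$. Define

$$h(v,E)=\max\{v(X)/2:\ X\text{ maximizes } v/2-p_E\}.$$

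This quantity has two readings. It is the largest winning offer of the bid $v/2$ against $E$. It is also the largest utility that a bidder with valuation $v$ can get from that bid.

By the first reading, $\gamma\le\sum_g h(g,B+G_{-g})$. Here $g$ ranges over the sampled valuations, and $G_{-g}$ omits the corresponding ghost.

We use the Mecke formula [16, Theorem 4.1]. It states that a Poisson sample $\Gamma$ with intensity $\lambda F$ satisfies $\mathbb E\sum_{g\in\Gamma}f(g,\Gamma_{-g})=\lambda\int\mathbb E f(v,\Gamma)\,dF(v)$ for every measurable $f\ge0$. Since $B$ is independent of $G$, this gives

$$\mathbb E\gamma\le\lambda\int\mathbb E\,h(v,B+G)\,dF(v).$$

The bids of a real bidder's adversaries have the same law as $B$. By the second reading and Theorem 2.3(2), her expected utility is at least $\mathbb E\,h(v,B+G)$. By (1), the expected total utility is therefore at least $\mathbb E\gamma$. Thus $SW\ge\mathbb E[\beta+\gamma]\ge OPT/2$ by (3). ∎

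### 3.2 Independent populations

Without the Poisson assumption, a ghost and a real bidder face different competition. The ghost of bidder $i$ competes with $i$'s real bid, while bidder $i$ competes with her ghost. We compensate by having the real bidder outbid the ghosts by a constant factor.

Take $\alpha=2/5$. Represent absent bidders and absent ghosts by the zero valuation and the zero bid. Let $v_i$ and $g_i$ be the valuations of bidder $i$ and of her ghost, and let $\beta_i$ and $\gamma_i$ be their winning bids. Define

$$D_i=\tfrac12\Big[W\big(B_{-i}+G+\tfrac45v_i\big)-W(B_{-i}+G)\Big].$$

**Claim 3.2.** The expected utility of bidder $i$ is at least $\mathbb E D_i$.

*Proof.* Fix $v=v_i$ and $E=B_{-i}+G$. The function

$$\phi(a)=W(E+av)=W(E)+\max_X\,[a\,v(X)-p_E(X)]$$

is convex and piecewise linear. Outside its breakpoints, the bid $av$ wins a bundle of value $\phi'(a)$, and so has utility $(1-a)\phi'(a)$.

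Draw $a$ from $[0,4/5]$ with density $1/(2(1-a))$. The total mass is $(\ln5)/2<1$, and with the remaining probability bid zero. The expected utility of this random bid is at least

$$\tfrac12\int_0^{4/5}\phi'(a)\,da=D_i.$$

The distribution of $a$ does not depend on $E$, so the claim follows from Theorem 2.3(2). ∎

**Claim 3.3.** $\mathbb E D_i\ge\frac12\mathbb E[\gamma_i-\beta_i]$.

*Proof.* Deleting a bid cannot increase $W$. Also, $v_i$ and $g_i$ have the same law, and each is independent of $(B_{-i},G_{-i})$. Hence

$$\mathbb E\,W\big(B_{-i}+G+\tfrac45v_i\big)\ \ge\ \mathbb E\,W\big(B_{-i}+G_{-i}+\tfrac45v_i\big)\ =\ \mathbb E\,W\big(B_{-i}+G_{-i}+\tfrac45g_i\big).$$

The last list is obtained from $B+G$ by deleting the bid of $i$ and doubling the bid of her ghost. Evaluating it on the allocation selected for $B+G$ gives

$$W\big(B_{-i}+G_{-i}+\tfrac45g_i\big)\ge W(B+G)-\beta_i+\gamma_i.$$

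Finally, $W(B_{-i}+G)\le W(B+G)$. ∎

*Proof of Theorem 3.1(1).* Sum the two claims over $i$, add the revenue, and apply (3):

$$SW\ge\mathbb E\big[\beta+\tfrac12(\gamma-\beta)\big]=\tfrac12\,\mathbb E[\beta+\gamma]\ge OPT/5.\qquad ∎$$

## 4 Correlated Single-minded Bidders: A Logarithmic Guarantee

We now allow any joint distribution of the class sizes. The result covers all single-valued bidders, and in particular single-minded ones.

**Theorem 4.1.** For every population of single-valued bidders, there is a mechanism that is Bayesian false-name-proof on the single-valued domain and satisfies

$$SW\ge\frac{OPT}{12\,(\lceil\log_2m\rceil+2)}.$$

The remainder of this section proves the theorem. Assume $OPT>0$. Let $J=\lceil\log_2m\rceil+2$, and fix a power of two $\delta\le\min\{2^{-J},\,OPT/(12m)\}$. Partition the powers of two in $[\delta,1]$ into $J$ grids according to their exponent modulo $J$.

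Fix one grid $r_1<\dots<r_L$. Set $r_0=0$ and $r_{L+1}=2^Jr_L>1$. In the *level auction* for this grid, a bid is a pair $(\ell,b)$. Here $\ell\in\{0,\dots,L\}$ is its level, and $b$ is a package bid with entries in $\{0\}\cup[r_\ell,1]$. Let $\ell^*$ be the highest level submitted. The rules are as follows.

- If there are no bids, or $\ell^*=0$, nothing is sold.
- If $\ell^*\ge1$ and exactly one bid has level $\ell^*$, it receives all the items. It pays $r_{a+1}$, where $a$ is the highest level of the other bids (zero if there are none).
- If $\ell^*\ge1$ and several bids have level $\ell^*$, the seller tosses a fair coin. On tails nothing is sold. On heads she runs the pay-your-bid auction among the bids of level $\ell^*$, never giving a bid a nonempty bundle for which it offers zero.

Write a single-valued valuation as $v=\theta\chi$, where $\theta=v(M)$ and $\chi$ is the indicator of the *desired* bundles, those of positive value. The bid $(\ell,b)$ is admissible for $v$ if

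$$r_\ell\le\theta\le2r_{\ell+1}\qquad\text{and}\qquad r_\ell\,\chi\le b\le v.$$

An admissible bid thus has a level close to the bidder's value, and offers at least the minimum price for every desired bundle. Let $t$ be the highest level with $r_t\le\theta$. Then $(t,v)$ is always admissible.

**Lemma 4.2.** The level auction is regular.

*Proof.* Along a convergent sequence of bids, the levels are eventually constant. At positive levels, so is the set of bundles with a positive offer. This gives (R1).

For (R2), the condition $b\ge r_\ell\chi$ says that for every $X$, either $v(X)=0$ or $b(X)\ge r_\ell$. This and the other conditions are closed. Rounding preserves admissibility once $2^{-k}\le\delta$. A bid that is alone at the top pays $r_{a+1}\le r_{\ell^*}\le\theta$, and any other winner pays $b(X)\le v(X)$.

For (R3), let $\ell$ be the highest level in the attack $S$, and let $a$ be the highest level of the adversaries. Averaged over the coin, the utility of the attack is at most

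$$\begin{cases}(\theta-r_{a+1})^+ & a<\ell,\\ \tfrac12(\theta-r_\ell)^+ & a=\ell,\\ 0 & a>\ell.\end{cases} \tag{4}$$

Indeed, an attacker who wins anything when $a<\ell$ pays at least $r_{a+1}$. When $a=\ell$, she can win only on heads and then pays at least $r_\ell$.

An admissible bid always has non-negative utility, and has utility $\theta-r_{a+1}$ whenever its level exceeds $a$. In particular, $(t,v)$ has utility at least $(\theta-r_{a+1})^+$ for every $a$. We consider three cases.

**Case 1: $\theta<r_\ell$.** The middle line of (4) is zero, so $(t,v)$ is at least as good as $S$.

**Case 2: $\theta>2r_{\ell+1}$.** The middle line of (4) is at most $\theta/2\le\theta-r_{\ell+1}$, so again $(t,v)$ is at least as good as $S$.

**Case 3: $r_\ell\le\theta\le2r_{\ell+1}$.** If $\ell=0$ or $a\ne\ell$, every admissible bid of level $\ell$ is at least as good as $S$. It remains to choose one that also handles $a=\ell\ge1$ on heads.

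Follow the proof of Lemma 2.2, with $s$ formed from the attacker's bids of level $\ell$, and with

$$\hat s=\max\{\min(s,v),\,r_\ell\chi\},\qquad b=\hat s+\eta(v-\hat s).$$

The bid $(\ell,b)$ is admissible. If the attack has positive utility, its bundle $X$ is desired and $r_\ell\le s(X)<\theta$, so $\hat s(X)=s(X)$. If $\hat s(X')\le s(X')$, inequality (2) follows as before. Otherwise $X'$ is desired and $\hat s(X')=r_\ell$. Then

$$(v-\hat s)(X')=\theta-r_\ell\ge(v-s)(X),$$

which is again (2). ∎

For a valuation profile, let $K(y)\le m$ be the largest number of bidders with $\theta>y$ who can simultaneously receive desired bundles.

**Lemma 4.3.** Suppose every bidder submits one admissible bid. Under any tie-breaking, the welfare averaged over the coin is at least $\frac12r_\ell K(2r_\ell)$ for every $1\le\ell\le L$.

*Proof.* Assume $K(2r_\ell)\ge1$. Every bidder with $\theta>2r_\ell$ bids at level $\ell$ or higher, so $\ell^*\ge\ell$.

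With probability at least $1/2$, the welfare is at least $r_{\ell^*}$. This is because every bid of level $\ell^*$ offers at least $r_{\ell^*}$ for $M$, and no bid exceeds its bidder's valuation. If $\ell^*>\ell$, then $r_{\ell^*}\ge m r_\ell$ and we are done. We are also done if $K(2r_\ell)=1$.

Otherwise, all the bidders counted by $K(2r_\ell)$ bid at the top level $\ell$, and there are several of them. On heads, the winning bids total at least $r_\ell K(2r_\ell)$, and so does the welfare. ∎

*Proof of Theorem 4.1.* Apply Theorem 2.3 to each of the $J$ grids. Fix a valuation profile with optimal welfare $w>0$, and let $y$ range over the powers of two. Since $\sum_{y<\theta}y\ge\theta$, we have

$$w\le\sum_y yK(y).$$

Let $y^*$ be the largest $y$ with $K(y)>0$, and note that $y^*<w$. The terms with $y\le2^{-J}y^*$ sum to at most $2m2^{-J}y^*\le w/2$. The terms with $y\le\delta$ sum to at most $2m\delta$.

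At most $J$ nonzero terms remain, and their values $y/2$ lie in distinct grids. By Lemma 4.3, the mechanism for the grid containing $y/2$ has welfare at least $yK(y)/4$. The welfares of the $J$ mechanisms on this profile therefore sum to at least $\frac14(w/2-2m\delta)$.

In expectation this is at least $OPT/12$, so one of the mechanisms has $SW\ge OPT/(12J)$. ∎

## 5 Impossibility Results

### 5.1 The logarithmic loss is necessary

**Theorem 5.1.** For every $m\ge2$ there is a population of single-minded bidders for which every Bayesian false-name-proof mechanism has $SW=O(OPT/\log m)$.

The idea is to create groups of bidders who generate much more welfare than revenue. Any mechanism that serves these groups can be exploited by a bidder who impersonates one.

*Proof.* We may assume that $m$ is large. Choose a prime $k$ with $\sqrt m/2\le k\le\sqrt m$. Identify $k^2$ of the items with $\mathbb F_k^2$, and let the other items be worthless. For each direction $d\in\mathbb F_k$ there are $k$ disjoint lines $\{(x,dx+j):x\in\mathbb F_k\}$, indexed by $j$. Lines of different directions intersect.

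Let $h=\lfloor\sqrt k\rfloor$ and $H=\sum_{t=1}^h1/t\ge\frac12\ln k$. Independently for each direction, one of the following occurs.

- With probability $1/k$, a *team* of $k$ bidders is present. Member $j$ has her own class and wants line $j$. The members' values $\theta_j\in\{1,\dots,h\}$ are i.i.d., with $\Pr[\theta_j\ge t]=1/t$. Thus $\mathbb E\theta_j=H$ and $\mathbb E\theta_j^2\le2h$.
- Otherwise, one *lone bidder* is present, in a class of her own. She wants a uniformly random line of this direction, and values it at $2k$.

Some team is present with probability at least $1-1/e$, so $OPT\ge(1-1/e)kH$. At most one lone bidder can be satisfied at a time, so lone bidders contribute at most $2k$ to $SW$. We show that teams contribute $o(k)$.

**Revenue from a team.** Fix a direction $d$ and condition on its team being present. Let $x_j(t)$ be the probability that member $j$ receives her line when her value is $t$, and let $u_j(t)$ be her expected utility. Truthfulness makes $x_j$ non-decreasing and gives $u_j(t+1)\ge u_j(t)+x_j(t)$. Also $u_j(1)\ge0$. As in Myerson's analysis [18], her expected payment is therefore at most

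$$\sum_{t=1}^h x_j(t)\big(t\Pr[\theta_j=t]-\Pr[\theta_j>t]\big)=x_j(h).$$

Put $Q_d=\sum_jx_j(h)$, and let $P$ be the total payment of the team. Then $\mathbb EP\le Q_d$, and the team's expected welfare is at most $HQ_d$.

**The attack.** A lone bidder who wants line $j$ knows that the team of her direction is absent. She can submit a whole team in place of her own report, setting $\theta_j=h$ and sampling the other values. The mechanism then sees exactly the law of truthful reports conditioned on the team being present and on $\theta_j=h$. Her expected utility is at least

$$2k\,x_j(h)-\mathbb E[P\mid\theta_j=h].$$

Let $Z$ count the members of value $h$, so that $\mathbb EZ=k/h$ and $\operatorname{Var}Z\le k/h$. Since $0\le P\le\sum_j\theta_j$, we have $\mathbb EP^2\le k^2H^2+2kh\le4k^2H^2$. By the Cauchy–Schwarz inequality,

$$\frac1k\sum_j\mathbb E[P\mid\theta_j=h]=\frac{\mathbb E[PZ]}{\mathbb EZ}\le\mathbb EP+2kH\sqrt{h/k}\le Q_d+2Hk^{3/4}.$$

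Let $U_d$ be the truthful expected utility of the lone bidder of direction $d$, averaged over her line. False-name-proofness gives

$$U_d\ge2Q_d-\big(Q_d+2Hk^{3/4}\big)=Q_d-2Hk^{3/4}.$$

**Summing over directions.** Lone bidders have total value at most $2k$ and are never subsidized. Hence $\sum_d(1-1/k)U_d\le2k$, and so $\frac1k\sum_dU_d\le4$. The expected welfare of all teams is at most

$$\frac1k\sum_dHQ_d\le H\big(4+2Hk^{3/4}\big)=o(k).$$

Thus $SW\le(2+o(1))k$, while $OPT=\Omega(k\log m)$. ∎

### 5.2 Full efficiency is impossible with two items

We return to two identical items, with bidders who demand either one item or both, as in [9]. Unlike in the main model of [9], the number of bidders is random and the two demands have different value distributions.

**Theorem 5.2.** There are a Poisson population of such bidders and a constant $\varepsilon>0$ for which every Bayesian false-name-proof mechanism has $SW\le(1-\varepsilon)OPT$.

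*Proof.* There are three valuations, whose numbers of bidders are independent Poisson variables.

| Bidder | Demand | Total value | Mean number |
|---|---|---|---|
| High | one item | 5 | $a=1/20$ |
| Low | one item | 2 | $b=1/1000$ |
| Pair | both items | 6 | 20 |

Suppose first that the mechanism is efficient. Let $\pi$ be the expected payment of a high bidder, conditioned on there being exactly two high bidders and no low bidder. Let $u$ be the expected utility of a truthful high bidder.

A low report wins an item whenever the adversaries include exactly one high bidder and no low bidder, and it never pays more than 2. A high bidder can submit this report, so

$$u\ge3ae^{-a-b}.$$

A truthful high bidder loses if her adversaries are all pair bidders and there is at least one. Against exactly one high bidder and no low bidder, she wins and pays $\pi$ in expectation. The remaining events have probability at most $b+a^2/2+e^{-20}$. Hence

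$$u\le ae^{-a-b}(5-\pi)+5\big(b+a^2/2+e^{-20}\big).$$

Together, these inequalities give $\pi<9/4$.

Now let a pair bidder submit two high reports. With probability $e^{-a-b}$ she has no high or low adversary. She then wins both items and, by anonymity, pays $2\pi$ in expectation. In all other events she pays at most 10. Her expected utility is at least

$$e^{-a-b}(6-2\pi)-10(a+b)>0.9.$$

However, the total utility of the pair bidders is at most 6. By (1), her truthful utility is at most $6/20$, a contradiction.

Finally, suppose only that $SW\ge(1-\varepsilon)OPT$. Values are integers, so the allocation is inefficient with probability $O(\varepsilon)$. We used efficiency on three events concerning the report profile, each of fixed positive probability. Every inequality above therefore holds up to an additive $O(\varepsilon)$, and the contradiction persists for small enough $\varepsilon$. ∎

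## 6 Discussion

In the Bayesian setting, the worst-case cost of deterring false names depends on how bidders are correlated. For independent and Poisson populations it is at most a constant, whatever the complementarities. With correlation it can grow with $m$, and for single-minded bidders it is logarithmic.

### 6.1 The necessity of some of our assumptions

**Uncertain participation.** If the seller knows the exact number of bidders, she can run VCG and cancel the auction whenever the number of reports is wrong. The design problem is meaningful because this check is unavailable.

**No subsidies.** With subsidies, a Poisson population can be served efficiently by a device in the spirit of Crémer and McLean [3]. Allocate efficiently and charge every report its reported value. If there is only one report, refund $e^\lambda$ times the expected VCG utility of the reported valuation.

A single report then has the same expected utility as in VCG. An attack with several reports never earns the refund, and pays at least $p_E(X)$ for its bundle $X$, which is the VCG price for a single identity. So Theorem 5.2 needs the restriction on payments, while our positive results hold despite it.

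### 6.2 Open questions

**Does Theorem 4.1 extend to arbitrary valuations?** We prove only the impossibility in that case. The obstacle is in Case 3 of Lemma 4.2: a new offer for a bundle of low value may displace the bidder's own offer for a bundle of high value.

**What are the best constants?** For Poisson populations the answer lies in $[1/2,1)$. We do not claim that $1/2$ or $1/5$ is optimal.

**Can the mechanisms be computed efficiently?** The ghost auction needs one sample from the prior, and the level auction needs only a choice of grid. Their truthful versions use the full prior and a fixed-point argument, and both auctions solve winner determination exactly.

## Appendix A: Proof of Theorem 2.3

We construct approximate equilibria on finite bid grids, pass to a limit, and then choose the tie-breaking rule.

By (R1) and the finiteness of the set of allocations, the minimum utility of a bidder over permitted allocations is lower semicontinuous in her valuation and the bids. The corresponding maximum is upper semicontinuous. By (R2), an admissible bid has utility in $[0,1]$.

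**Step 1: finite grids.** For large $k$, let $\mathcal B^k$ be the finite set of bids whose coordinates are multiples of $2^{-k}$. Let $A^k(v)=A(v)\cap\mathcal B^k$, which is nonempty by (R2).

Given a distribution $\sigma_c$ on $\mathcal B^k$ for each class, let $U_c^\sigma(v,b)$ be the expected worst-case utility of type $(c,v)$ from the bid $b\in A^k(v)$, when adversaries draw their bids independently from $\sigma$. It is continuous in $\sigma$ by bounded convergence.

Let type $(c,v)$ choose $b\in A^k(v)$ with probability proportional to $\exp(\tau U_c^\sigma(v,b))$, where $\tau=k(1+\ln|\mathcal B^k|)$. This response is within $\ln|\mathcal B^k|/\tau\le1/k$ of the best bid in $A^k(v)$. Averaging the responses over $v\sim F_c$ defines a continuous map from the product of simplices to itself. By Brouwer's theorem it has a fixed point.

Let $\mu_c^k$ be the joint law of valuation and bid at this fixed point, and let $U_c^k$ be the corresponding utility function.

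**Step 2: the limit.** Pass to a subsequence along which each $\mu_c^k$ converges weakly to some $\mu_c$. The limit has valuation marginal $F_c$, and is supported on the closed graph of $A$. By Skorokhod's representation theorem, we may couple the populations so that $N$ and $\xi$ are fixed and every bidder's valuation and bid converge almost surely.

Let $\underline U_c(v,b)$ and $\overline U_c(v,b)$ be the expected worst-case and best-case utilities against adversaries who bid according to $\mu$. Define

$$V_c(v)=\sup_{b\in A(v)}\underline U_c(v,b).$$

Condition (R3) gives the following fact.

$(\ast)$ *Against $\mu$, no finite list of bids gives type $(c,v)$ an expected utility above $V_c(v)$, under any selection from the permitted allocations.*

In particular, $V_c(v)=\sup_{b\in A(v)}\overline U_c(v,b)$. The function $\overline U_c$ is upper semicontinuous on the compact graph of $A$. Hence this supremum is attained by a Borel function $b_c^*(v)$, and $V_c$ is Borel [12, Proposition 7.33].

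Fix $v$ and $b\in A(v)$. The roundings $b^k\in A^k(v)$ converge to $b$. Lower semicontinuity and Fatou's lemma give $\liminf_kU_c^k(v,b^k)\ge\underline U_c(v,b)$. Therefore

$$\liminf_k\ \max_{b\in A^k(v)}U_c^k(v,b)\ge V_c(v). \tag{5}$$

Let $T$ be the maximum, over permitted allocations, of the sum of all bidders' utilities. For admissible bids it lies in $[0,m]$. It is upper semicontinuous in the valuations and bids, and is at least the sum of the bidders' minimum utilities. Using (1), Step 1, (5), and Fatou's lemma in both directions,

$$\mathbb E_\mu T\ \ge\ \limsup_k\mathbb E_{\mu^k}T\ \ge\ \sum_c\mathbb EN_c\int V_c\,dF_c. \tag{6}$$

**Step 3: the mechanism.** Translate a report $(c,v)$ into a bid drawn from the conditional law of $\mu_c$ given $v$. On the null set where this law is not supported on $A(v)$, use $b_c^*(v)$ instead. Among the permitted allocations, choose uniformly from those that maximize the total reported utility.

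Let $u_c(v)$ be the resulting truthful expected utility. By $(\ast)$, we have $u_c(v)\le V_c(v)$ for every $v$. The expected total utility is $\mathbb E_\mu T$. Comparing (1) with (6) shows that $u_c(v)=V_c(v)$ outside a Borel set $Z_c$ with $F_c(Z_c)=0$.

Call a report $(c,v)$ *exceptional* if $v\in Z_c$. Modify the mechanism in two ways. Translate each exceptional report into $b_c^*(v)$. When breaking ties, first maximize the total reported utility of the exceptional reports, and then proceed as before.

Truthful adversaries are almost surely not exceptional, so their bids still follow $\mu$, and the utility of a non-exceptional type is unchanged. A truthful exceptional type is almost surely the only one, and obtains $\overline U_c(v,b_c^*(v))=V_c(v)$. Every truthful type therefore obtains exactly $V_c(v)$.

An attack is translated into a random finite list of bids, independently of the adversaries and of $\xi$. Conditioning on this list, $(\ast)$ bounds the attacker's expected utility by $V_c(v)$. This proves Bayesian false-name-proofness, and $(\ast)$ also gives property 2.

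The mechanism is anonymous and has property 1 by construction. Every report is translated into a bid that is admissible for it, so by (R2) it pays between zero and its reported value. ∎
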